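# The Exact Minimax Error of Distributed Nash Equilibrium Seeking over Time-Varying Networks in Restricted Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Nash equilibrium seeking under partial-decision information over an arbitrary sequence of directed graphs that is known in advance. The game is restricted strongly monotone with modulus $\mu$, and every ordered pair of players has its own Lipschitz coupling bound. Only communication rounds are counted, and guarantees must be independent of the dimension of the actions. We show that the least worst-case error after $T$ rounds is given exactly by a convex program over the cuts of the time-expanded network. A deterministic algorithm attains it to any tolerance, and no randomized algorithm does better. The equality is for costs that need not be convex in the player's own action. For convex costs, the lower bound holds with $\mu$ multiplied by $4/\pi$. For strongly monotone games it holds, up to a factor $\sqrt2$, with $\mu$ multiplied by $O(\log\Delta)$, where $\Delta$ is the degree of the dependency graph.

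## 1. Introduction

Under partial-decision information, a player's cost may depend on players with whom it cannot communicate directly. Salehisadaghiani, Shi and Pavel (2019) showed that a Nash equilibrium (NE) can nevertheless be reached with fixed step-sizes, by an inexact ADMM whose analysis rests on a restricted monotonicity property. Their condition couples the conditioning of the game to the connectivity of the graph, and they found it conservative in experiments. This raises the question of how much a given network really limits players with a given dependency structure.

*We answer this question exactly for restricted strongly monotone games. For every known sequence of digraphs and every coupling matrix without a zero row, the best dimension-free error after $T$ rounds equals the number $E(\mu)$ of Definition 2.* For convex costs the best error lies between $E(4\mu/\pi)$ and $E(\mu)$. No connectivity is assumed. Messages and local computation are not charged.

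Two difficulties arise.

- Each player sees the others with different, changing delays. No single step-size or common iteration counter suits all of them.
- A player affects many others at once, so its stability margin must be shared among its dependencies and over time.

We treat proximal weight as a budget. A player spends weight to commit itself to a forecast of its action. A player who uses that forecast holds weight in reserve until the true action arrives. Allocating the budget is a packing problem, and each solution of the dual problem can be turned into a hard game.

***Related Works.*** Geometric rates under restricted strong monotonicity are proved by Tatarenko, Shi and Nedić (2021) and Tatarenko and Nedić (2025). Bianchi and Grammatico treat time-varying graphs (2020) and partially coupled costs (2022). These are upper bounds for particular methods. Kovalev et al. (2022) give lower bounds for decentralized variational inequalities on worst-case networks. Censor and Shehu (2026) find the optimal order under one common delay. Luo, Rodomanov and Stich (2026) obtain communication bounds for saddle problems that involve only the cross-coupling. Exact minimax errors are known in centralized smooth convex minimization (Drori, 2017). We know of no such result for games on a prescribed time-varying network.

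Several ingredients are borrowed. Our correction step is of the type introduced by Tseng (2000). Budgeting proximal weights under delay is the idea of Huang, Dai and Huang (2023). Esposito et al. (2026) apply it to games with unknown delays, and their self-play bounds depend on the largest backlog. Hiding directions behind flat regions of a cost follows Woodworth and Srebro (2016). The forecast mechanism, the cut program and the games that match it are, to our knowledge, new.

Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 proves the upper and lower bounds, and Section 5 treats two examples.

### 1.1 Notations and Background

We write $\Pi_\Omega$ for the Euclidean projection, $a_+=\max\{a,0\}$, and $\mathbf 1[\cdot]$ for an indicator. A *weighted point* $(m,z)$ has mass $m\ge0$ and position $z$. *Merging* $(m,z)$ and $(m',z')$ gives mass $m+m'$ at the weighted mean $\bar z$. For $m,m'>0$ and any $a$,

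$$m\|z-a\|^2+m'\|z'-a\|^2-(m+m')\|\bar z-a\|^2=\frac{\|\bar z-z\|^2}{1/m-1/(m+m')}.\tag{1}$$

## 2. Problem Statement

The game has the following data:

- $V=\{1,\dots,N\}$, the players;
- $\Omega_i\subset\mathbb R^{n_i}$, non-empty compact convex action sets, with $\Omega=\prod_i\Omega_i$;
- $J_i:\Omega\to\mathbb R$, continuous costs that are differentiable in $x_i$;
- $F=(F_i)_{i\in V}$, the pseudo-gradient, with $F_i=\nabla_iJ_i$.

Fix $\mu>0$ and a nonnegative matrix $L=[L_{ij}]$ with zero diagonal and no zero row.

**Assumption 1.** For some $M<\infty$ we have $\operatorname{diam}\Omega\le M$, $\|F\|\le M$ and
$$\|F_i(x)-F_i(y)\|\le M\|x_i-y_i\|+\sum_jL_{ij}\|x_j-y_j\|\qquad\forall x,y\in\Omega .$$

**Assumption 2.** There is a NE $x^*$ with $\langle F(x)-F(x^*),x-x^*\rangle\ge\mu\|x-x^*\|^2$ on $\Omega$.

By the first-order conditions at $x^*$, Assumption 2 implies
$$\langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2\qquad\forall x\in\Omega.\tag{2}$$

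An ordered pair $(i,j)$ with $L_{ij}>0$ is a *dependency*. Let $\Delta$ be the largest number of dependencies in which one player appears. We consider three nested classes:

- $\mathcal G_r$, all games satisfying Assumptions 1 and 2;
- $\mathcal G_c$, those in which each $J_i$ is convex in $x_i$;
- $\mathcal G_s$, those in which $F$ is $\mu$-strongly monotone on $\Omega$.

**Communication.** There are rounds $t=0,\dots,T$ and digraphs $G_0,\dots,G_{T-1}$ on $V$. In each round, player $i$ adaptively evaluates $(J_i,F_i)$ at points of $\Omega$. If $t<T$, it then sends arbitrary messages along the arcs of $G_t$, which are read in round $t+1$. In round $T$ it outputs $\hat x_i\in\Omega_i$.

The graphs, $L,\mu,M,\Omega$ and a starting point $x^0\in\Omega$ are public. Algorithms may be randomized. The number of evaluations must be bounded in terms of the graphs, $L$, $\mu$, $M$ and the tolerance, and so independently of the dimensions $n_i$.

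Let $\sigma_{ij}(t)$ be the last round whose information at $j$ can reach $i$ by round $t$, possibly through relays. Set $\sigma_{ij}(t)=-1$ if there is none. Each $\sigma_{ij}$ is nondecreasing, $\sigma_{ii}(t)=t$, and $\sigma_{ij}(t)\le t-1$ for $j\ne i$.

**Definition 1.** The *minimax error* $\operatorname{Err}(\mathcal G)$ is the least $e$ with the following property. For all $M$ and $\varepsilon>0$, some algorithm has $\mathbb E\|\hat x-x^*\|\le e+\varepsilon$ on every game in $\mathcal G$ with constant $M$ and $\|x^0-x^*\|\le1$.

We next define the quantity that determines it. For a dependency $(i,j)$ and vectors $p=(p_0,\dots,p_T)$, $q=(q_{-1},\dots,q_T)$, let
$$B_{ij}(q)=\Big\{f\in\mathbb R^{T+1}:\sum_{t:\,\sigma_{ij}(t)\ge s}f_t^2\le\sum_{t\ge s}q_t^2,\ \ s=-1,\dots,T\Big\},$$
$$\kappa_{ij}(p,q)=\max_{f\in B_{ij}(q)}\langle f,p\rangle .$$

A *layer* is a pair $(i,t)$ with $-1\le t\le T$. A *cut* is a vector $k\in\{0,\dots,T+1\}^N$. It is *trivial* if all $k_i=T+1$.

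**Definition 2.** $E(\mu)^2$ is the maximum of $\sum_iw_i(T)$ over weights $w_i(t)\ge0$ on the layers, with total weight $1$, such that for every cut $k$
$$\sum_{i,j}L_{ij}\,\kappa_{ij}\Big(\big(\sqrt{w_i(t)}\,\mathbf 1[t\ge k_i]\big)_t,\ \big(\sqrt{w_j(t)}\,\mathbf 1[t<k_j]\big)_t\Big)\ \ge\ \mu\sum_i\sum_{t\ge k_i}w_i(t).\tag{3}$$

Informally, $w_i(t)$ is the part of $\|x^0-x^*\|^2$ that player $i$ cannot discover before round $t+1$. Condition (3) says that the discovered part pulls hard enough on the rest.

**Lemma 1.** *(i) With the infimum over $0<c(-1)\le\dots\le c(T)<\infty$,*
$$2\kappa_{ij}(p,q)=\inf_c\Big\{\sum_tc(t)q_t^2+\sum_t\frac{p_t^2}{c(\sigma_{ij}(t))}\Big\}.\tag{4}$$
*(ii) The function $\kappa_{ij}$ is continuous, and for each $z$ the map $q\mapsto\Pi_{B_{ij}(q)}(z)$ is $1$-Lipschitz.*

*Proof.* See Appendix A. ∎

By taking limits, (4) also allows the values $c=0$ and $c=\infty$, with $0/0=\infty\cdot0=0$. It shows that the left side of (3) is concave in $w$, so Definition 2 is a convex program.

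**Lemma 2.** *We have $E(\mu)>0$. Moreover, $E(\mu)^2$ is approached by strictly positive weights that satisfy (3) strictly on all nontrivial cuts.*

*Proof.* Put $w^\circ_i(t)=\rho^t$ with $0<\rho<1$. Given a nontrivial cut, take $i$ with the smallest $k_i=t$, and take $j$ with $L_{ij}>0$. Since $\sigma_{ij}(t)\le t-1<k_j$, the left side of (3) is at least $L_{ij}\rho^{t-1/2}$. The right side is at most $\mu N\rho^t/(1-\rho)$, which is smaller for small $\rho$. Normalize $w^\circ$ and mix it with a maximizer. ∎

## 3. Distributed Forecast-and-Reserve Algorithm

A *plan* $P$ consists of a cut $k$ and, for each dependency, a positive nondecreasing sequence $c_{ij}(t)$, $-1\le t\le T+1$. This sequence is finite for $t<k_j$ and infinite for $t\ge k_j$. The plan describes one joint action $x^P$, whose $i$-th block is chosen in round $k_i$. Its *load* is
$$\ell^P_i(t)=\begin{cases}\sum_lL_{li}\,c_{li}(t),&t<k_i,\\[2pt] \sum_jL_{ij}/c_{ij}(\sigma_{ij}(t))-2\mu,&t\ge k_i.\end{cases}$$

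**Lemma 3.** *For every $\varepsilon>0$ there are finitely many plans and weights $\lambda_P>0$ such that, on every layer,*
$$1+\varepsilon-\sum_P\lambda_P\ell_i^P(t)\ \ge\ E(\mu)^{-2}\,\mathbf 1[t=T].\tag{5}$$

*Proof.* By (4), a vector $w\ge0$ satisfies all the inequalities (3) exactly when $\langle w,\ell^P\rangle\ge0$ for all plans. By Definition 2, the vector $1-E(\mu)^{-2}\mathbf 1[t=T]$ has nonnegative inner product with every such $w$. By the bipolar theorem, it lies in the closed convex cone generated by the loads and the nonnegative orthant. Approximate it within $\varepsilon$ in each entry. ∎

These plans are computed beforehand. Player $i$ holds weighted points in $\Omega_i$ of three kinds:

- one *pool*;
- for each plan not yet played, a *stake* for each dependency $(l,i)$;
- for each plan already played, a *reserve* at $x_i^P$ for each dependency $(i,j)$.

The *forecast* $y_{li}(t)$ is the position of the stake after round $t$ if $t<k_i$, and is $x_i^P$ if $t\ge k_i$. We omit the index $P$ from $\lambda,k,c,\ell,y$ and from the estimate $x^i_{-i}$ that player $i$ keeps for each plan.

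---

**Algorithm 1** (player $i$)

**Initialization.** Start with the pool $(1+\varepsilon,x_i^0)$. For each plan, split from it stakes of mass $\lambda L_{li}c_{li}(-1)$.

**For** $t=0,\dots,T$:

1. **Correct.** Take in turn each plan with $k_i<t$ and each dependency $(i,j)$. Let $s=\sigma_{ij}(t-1)$, $s'=\sigma_{ij}(t)$ and $a=\lambda L_{ij}\big(1/c_{ij}(s)-1/c_{ij}(s')\big)$. If $a>0$:
   - set $x^i_j=y_{ij}(s')$, and let $e$ be the resulting change in $F_i(x_i^P,x^i_{-i})$;
   - move mass $a$ from the reserve to $\Pi_{\Omega_i}(x_i^P-\lambda e/a)$, and merge it into the pool.

2. **Play.** For each plan with $k_i=t$, let $b=\lambda(\ell_i(t-1)-\ell_i(t))$. Treat the plans with $b\ge0$ first.
   - Set $x^i_j=y_{ij}(\sigma_{ij}(t))$ if $L_{ij}>0$, and $x^i_j=x_j^0$ otherwise.
   - Let $(m_r,z_r)$ list the plan's stakes, together with mass $(-b)_+$ split from the pool.
   - Let $x_i^P$ be a stationary point on $\Omega_i$ of $\ \lambda J_i(\cdot,x^i_{-i})+\frac12\sum_rm_r\|\cdot-z_r\|^2$.
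   - Replace the listed points by mass $\sum_rm_r+2\mu\lambda$ at $x_i^P$. From it form reserves of mass $\lambda L_{ij}/c_{ij}(\sigma_{ij}(t))$, and merge the remaining mass $b_+$ into the pool.

3. **Commit.** For each plan with $k_i>t$, raise each stake to mass $\lambda L_{li}c_{li}(t)$ by merging in mass from the pool.

4. **Send.** If $t<T$, forward all known forecasts along $G_t$.

**Output** the position $\hat x_i$ of the pool.

---

The initial forecasts are public, so by the definition of $\sigma$ every forecast is available when it is used. If $a=0$ in Step 1, the forecast has not changed.

After round $t$, the mass of the pool is the left side of (5). Within a round it first rises and then falls, so it is never negative.

**Remark 1.** The inexact ADMM of Salehisadaghiani, Shi and Pavel (2019) penalizes the disagreement between estimates, and so pulls estimates toward actions. Here a player is also pulled toward what it has told the others to expect. The more it has staked, the less they need to hold in reserve.

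## 4. Convergence Analysis

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\|\hat x-x^*\|^2\le(1+\varepsilon)\,E(\mu)^2\,\|x^0-x^*\|^2 .$$
*Moreover, $\operatorname{Err}(\mathcal G_r)\le E(\mu)$.*

*Proof.* Give a weighted point $(m,z)$ of player $i$ the energy $m\|z-x_i^*\|^2$. The total energy starts at $(1+\varepsilon)\|x^0-x^*\|^2$. Splitting preserves it, and merging and projecting do not increase it. For each plan and dependency, put
$$D_{ij}(t)=\lambda L_{ij}\frac{\|y_{ij}(t)-y_{ij}(t-1)\|^2}{1/c_{ij}(t-1)-1/c_{ij}(t)},\qquad 0/0=0 .$$

*Commit.* By (1), raising a stake lowers the energy by $D_{li}(t)$.

*Play.* Let $g=F_i(x_i^P,x^i_{-i})$ at the time of play. Stationarity, tested at $x_i^*$, gives
$$2\lambda\langle g,x_i^P-x_i^*\rangle\le\sum_rm_r\big(\|z_r-x_i^*\|^2-\|x_i^P-x_i^*\|^2-\|x_i^P-z_r\|^2\big).$$
Since $c_{li}(k_i)=\infty$, the energy changes by at most
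$$2\mu\lambda\|x_i^P-x_i^*\|^2-2\lambda\langle g,x_i^P-x_i^*\rangle-\sum_lD_{li}(k_i).\tag{6}$$

*Correct.* The energy changes by at most $-2\lambda\langle e,x_i^P-x_i^*\rangle+\lambda^2\|e\|^2/a$. By Assumption 1 and the Cauchy–Schwarz inequality,
$$\frac{\lambda^2\|e\|^2}{a}\le\lambda L_{ij}\frac{\|y_{ij}(s')-y_{ij}(s)\|^2}{1/c_{ij}(s)-1/c_{ij}(s')}\le\sum_{s<t'\le s'}D_{ij}(t').\tag{7}$$

For the analysis only, complete all plans after round $T$, without touching the pools. A player with $k_i=T+1$ takes $x_i^P=x_i^*$ and moves its stakes there, so that (6) holds. Then each player with $k_i\le T$ makes a last correction for each dependency, with $s=\sigma_{ij}(T)$ and $s'=T+1$.

Now add all the changes. Each $D_{ij}(t)$ is subtracted once and is added at most once, in (7). If $k_i\le T$, the vector $g$ and its corrections sum to $F_i(x^P)$. If $k_i=T+1$, then $x_i^P-x_i^*=0$. The total change is therefore at most
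$$\sum_P2\lambda_P\big(\mu\|x^P-x^*\|^2-\langle F(x^P),x^P-x^*\rangle\big),$$
which is nonpositive by (2). By (5), the pools alone have final energy at least $E(\mu)^{-2}\|\hat x-x^*\|^2$. This proves the first claim.

For the second, solve Step 2 by projected gradient descent. The objective has a Lipschitz gradient and a bounded range, with bounds that depend only on $M$ and the plans. After $K$ steps, some step has length $O(K^{-1/2})$, and its endpoint satisfies the stationarity inequality up to $O(K^{-1/2})$. This needs no convexity and does not depend on the dimension. There are finitely many plays, so the total error can be made arbitrarily small. ∎

### 4.1 Optimality

**Theorem 2.** *For every sequence $G_0,\dots,G_{T-1}$, every $\mu>0$ and every $L$ as in Section 2:*

1. $\operatorname{Err}(\mathcal G_r)=E(\mu)$;
2. $E(4\mu/\pi)\le\operatorname{Err}(\mathcal G_c)\le E(\mu)$;
3. $E\big(16(1+2\ln\Delta)\mu\big)/\sqrt2\le\operatorname{Err}(\mathcal G_s)\le E(\mu)$.

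The upper bounds follow from Theorem 1. The three lower bounds use the same action sets.

Fix positive weights $w$ of total $1$, a number $\eta>0$ and a large integer $n$. Let $x^0=0$, and let $\Omega_i$ consist of the vectors
$$x_i=\big(\sqrt{w_i(t)}\,\xi_i(t)\big)_{t=-1}^T,\qquad \xi_i(t)\in\mathbb R^n,\quad \xi_i(t)\ge0,\quad\sum_m\xi_i(t)_m\le1 .$$
Then $\Omega$ lies in the unit ball. Each layer has a secret index $h_i(t)\in\{1,\dots,n\}$. Write $u_i(t)=\xi_i(t)_{h_i(t)}\in[0,1]$, and let $x^h$ be the point at which all $u_i(t)=1$.

Call layer $(j,s)$ *hidden from $i$ in round $t$* if $s\ge\sigma_{ij}(t)$. A family of games indexed by $h$ is *concealing* if the following holds for all $i,t$. At every $x$ with $u\le\eta$ on all layers hidden from $i$ in round $t$, the pair $(J_i(x),F_i(x))$ is given by a function of $x$ and of the indices that are not hidden.

**Lemma 4.** *Run any algorithm on a concealing family whose constant $M$ does not depend on $n$, with $h$ uniformly random. With probability tending to $1$ as $n\to\infty$,*
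$$\|\hat x-x^h\|^2\ge(1-\eta)^2\sum_iw_i(T).$$

*Proof.* Simulate the run, answering every query with the functions in the definition, extended arbitrarily. Information paths concatenate, so $0\le s\le\sigma_{il}(t)$ implies $\sigma_{lj}(s)\le\sigma_{ij}(t)$. Hence, in the simulation, everything player $i$ does in round $t$ is independent of the indices hidden from it.

A block $\xi$ has at most $1/\eta$ entries above $\eta$. So a given query or output has $u>\eta$ on a given hidden layer with probability at most $1/(\eta n)$. The number of queries is bounded independently of $n$, so with probability tending to $1$ this never happens. The real and simulated runs then coincide. Since layer $(i,T)$ is hidden from $i$ in round $T$, the output has $u_i(T)\le\eta$. ∎

*Proof of Theorem 2.* Part 3 is proved in Appendix B. For part 1, put $\gamma=1$ and take $w$ from Lemma 2 with modulus $\mu$. For part 2, put $\gamma=0$ and take $w$ from Lemma 2 with modulus $4\mu/\pi$.

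*The games.* Let $p_i(t)=\sqrt{w_i(t)}\,(1-u_i(t))$ for $t\ge0$, and $q_j(t)=\sqrt{w_j(t)}\,(u_j(t)-\eta)_+$ for $t\ge-1$. For $\delta,\Lambda>0$, define
$$\kappa^\delta_{ij}(p,q)=\max_{f\in B_{ij}(q)}\Big\{\langle f,p\rangle-\frac\delta2\|f\|^2\Big\},$$
$$H(u_i)=\frac12(1-u_i(-1))^2+\frac12\sum_{t\ge0}\big(u_i(t)-u_i(t-1)-\eta\big)_+^2-\gamma\sum_t\int_0^{u_i(t)}(r-\eta)_+(1-r)\,dr,$$
$$J_i=\sum_jL_{ij}\kappa^\delta_{ij}(p_i,q_j)+\frac\mu2\sum_tw_i(t)\sum_{m\ne h_i(t)}\big(\xi_i(t)_m-\eta\big)_+^2+\Lambda H(u_i).$$

The function $\kappa_{ij}^\delta$ is convex in $p$, with gradient $f_{ij}=\Pi_{B_{ij}(q_j)}(p_i/\delta)$. By Lemma 1(ii), Assumption 1 holds with $M$ independent of $n$. Also $F(x^h)=0$, and $J_i$ is convex in $x_i$ when $\gamma=0$.

*The family is concealing.* Suppose $u\le\eta$ on the layers hidden from $i$ in round $t$. Then $q_j(s)=0$ for $s\ge\sigma_{ij}(t)$, so every $f\in B_{ij}(q_j)$ vanishes from index $t$ on. Thus $\kappa^\delta_{ij}$ does not involve $p_i(s)$ for $s\ge t$. The terms of $H$ indexed by these layers vanish, as do their gradients. On these layers, the sum over $m\neq h_i(s)$ can be extended to all $m$ without changing its value or gradient.

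*Restricted monotonicity.* Write $d_i(t)=u_i(t)-u_i(t-1)$, and let $R_\eta(u)=\sum_i\langle\nabla H(u_i),u_i-\mathbf 1\rangle$. Then
$$R_\eta(u)=\sum_i(1-u_i(-1))^2+\sum(d-\eta)_+\,d+\gamma\sum(u-\eta)_+(1-u)^2\ \ge0,$$
where unlabelled sums run over layers. In each layer,
$$\sum_{m\ne h}\big(\xi_m^2-(\xi_m-\eta)_+\xi_m\big)\le(1-u)\min\{\eta,1-u\}.$$
So (2) holds with $x^*=x^h$ if, for all $u$,
$$\sum_{i,j}L_{ij}\langle f_{ij},p_i\rangle+\Lambda R_\eta(u)\ge\mu\sum w\,(1-u)\big(1-u+\min\{\eta,1-u\}\big).\tag{8}$$
We will use $\langle f_{ij},p_i\rangle\ge\kappa^\delta_{ij}\ge\max\{0,\kappa_{ij}-\delta/2\}$, which holds because $\|q_j\|\le1$.

Suppose first that $1-u\le\rho$ on all layers. For each $i$, pick a dependency $(i,j)$. If $\rho$ is small and $\eta\le1/4$, the vector $f=4\mu p_i/L_{ij}$ has norm at most $q_j(T)$, so it lies in $B_{ij}(q_j)$. For $\delta\le L_{ij}/(4\mu)$, this gives $L_{ij}\kappa^\delta_{ij}\ge2\mu\|p_i\|^2$. With $\Lambda\ge2\mu$, (8) follows. Fix such a $\rho$.

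It remains to treat the compact set $U=\{u:\max(1-u)\ge\rho\}$. Let
$$Z(u)=\sum_{i,j}L_{ij}\,\kappa_{ij}\big(\sqrt{w_i}(1-u_i),\sqrt{w_j}\,u_j\big)-\mu\sum w\,(1-u)^2 .$$
It suffices to show that $Z>0$ on $U\cap\{R_0=0\}$. Indeed, compactness then gives $Z+\Lambda R_0>0$ on $U$ for large $\Lambda$. Uniform convergence then gives (8) on $U$ for all small $\eta,\delta$.

If $R_0(u)=0$, each $u_i$ is nonincreasing and $u_i(-1)=1$. For $\gamma=1$, $u$ is also $0$–$1$ valued. So $u_i(t)=\mathbf 1[t<k_i]$ for a nontrivial cut, and $Z>0$ is the strict form of (3).

For $\gamma=0$ and $0<\tau<1$, let $k^\tau$ be the cut with $t<k_i^\tau$ exactly when $u_i(t)>\tau$. Let $\kappa_{ij}^\tau$ be the corresponding value of $\kappa_{ij}$ in (3). Substitute
$$u^2=\int_0^12\tau\,\mathbf 1[u>\tau]\,d\tau,\qquad(1-u)^2=\int_0^12(1-\tau)\,\mathbf 1[u\le\tau]\,d\tau$$
into (4). For each $\tau$, apply (4) again with $c$ multiplied by $\sqrt{\tau/(1-\tau)}$. This yields
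$$\kappa_{ij}\big(\sqrt{w_i}(1-u_i),\sqrt{w_j}\,u_j\big)\ge\int_0^12\sqrt{\tau(1-\tau)}\;\kappa_{ij}^\tau\,d\tau .$$
The cut $k^\tau$ is nontrivial for $\tau$ near $1$. The strict form of (3), with modulus $4\mu/\pi$, therefore gives
$$Z(u)>\mu\sum w\Big(\frac4\pi\int_u^12\sqrt{\tau(1-\tau)}\,d\tau-(1-u)^2\Big).$$
The bracket vanishes at $u=0$ and $u=1$, and its derivative changes sign once, from positive to negative. Hence it is nonnegative, and $Z>0$.

*Conclusion.* We have shown (2) with $x^*=x^h$. In particular, each $J_i$ increases along every unilateral deviation from $x^h$, so $x^h$ is a NE. Since $F(x^h)=0$, Assumption 2 holds. By Lemma 4, for every algorithm some $h$ gives expected error at least $(1-o(1))(1-\eta)\big(\sum_iw_i(T)\big)^{1/2}$. Let $\eta\to0$ and apply Lemma 2. ∎

### 4.2 Convergence Rate Analysis

Cuts with equal entries give a simple sufficient condition for a geometric rate.

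**Corollary 1.** *Let $\nu>0$. For $0\le k\le T$, let $\lambda_k=e^{2\nu k}-e^{2\nu(k-1)}$ and $c^k_{ij}>0$. Suppose that on every layer $(i,t)$ both*
$$\sum_jL_{ij}\sum_{k:\,\sigma_{ij}(t)<k\le t}\frac{\lambda_k}{c^k_{ij}}\qquad\text{and}\qquad\sum_lL_{li}\sum_{k:\,\sigma_{li}(k)\le t<k}\lambda_kc^k_{li}\tag{9}$$
*are at most $\mu e^{2\nu t}$, the first being empty for $t=-1$. Then $E(\mu)\le\sqrt2\,e^{-\nu(T+1)}$.*

*Proof.* For the cut $(k,\dots,k)$, use in (4) the sequence that equals $c_{ij}^k$ on $[\sigma_{ij}(k),k)$, is $0$ before, and is $\infty$ after. Multiply (3) by $2\lambda_k$ and sum over $k$. The second sum in (9) is empty at $t=T$, so
$$2\mu\sum_{i,t}w_i(t)\big(e^{2\nu t}-e^{-2\nu}\big)\le\mu\sum_{i,t}w_i(t)\,e^{2\nu t}\big(2-\mathbf 1[t=T]\big).$$
Hence $\sum_iw_i(T)\le2e^{-2\nu(T+1)}$. ∎

## 5. Examples

### 5.1 Example 1: A fixed graph

Let the communication graph be fixed, undirected and connected, with distances $d_{ij}$. Then $\sigma_{ij}(t)=\max\{t-d_{ij},-1\}$. Let $L$ be symmetric and irreducible, and let $D$ be the largest $d_{ij}$ over dependencies. Define $\nu>0$ by
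$$\lambda_{\max}\big([\,2L_{ij}\sinh(\nu d_{ij})\,]\big)=\mu,\tag{10}$$
and let $v>0$ be the Perron vector of this matrix. We claim that
$$e^{-\nu(T+D)}\le E(\mu)\le\sqrt2\,e^{-\nu(T+1)}.\tag{11}$$

The upper bound is Corollary 1 with $c^k_{ij}=e^{-\nu d_{ij}}v_i/v_j$.

For the lower bound, put $\omega_i(t)=v_i^2e^{-2\nu t}$ for all integers $t\ge-D$. For $t\ge0$, send a flow $L_{ij}\sqrt{\omega_j(t-d_{ij})\,\omega_i(t)}$ from $(j,t-d_{ij})$ to $(i,t)$. By (10), the net inflow at $(i,t)$ is $\mu\omega_i(t)$. Form $w$ by lumping all times $t\le-1$ into layer $-1$ and all times $t\ge T$ into layer $T$. The right side of (3) is then at most the flow crossing the cut forward. By (4) and the AM–GM inequality on each arc, that flow is at most the left side of (3). Normalizing $w$ proves (11).

Thus (10) gives the exact optimal geometric rate on $\mathcal G_r$. As $\mu\to0$,
$$\nu\sim\frac{\mu}{2\lambda_{\max}([L_{ij}d_{ij}])}.$$
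The graph enters through the distances between coupled players, and not through its spectral gap. The upper bound applies to the networked Cournot game of Salehisadaghiani, Shi and Pavel (2019), where, in their notation, $L_{ij}=A_i^TZA_j$. Steep production costs affect only $M$, and hence only the local work.

### 5.2 Example 2: Players that drop out in turn

Let $L_{ij}=\theta/N$ for all $i\neq j$, and let $\mu\le\theta/\sqrt N$. Let $G_t$ be complete when $K$ divides $t$. For $bK<t<(b+1)K$, let it be complete except that one player $r_b$ is isolated. For $bK<t\le(b+1)K$ we then have $\sigma_{ij}(t)=bK$ if $r_b\in\{i,j\}$, and $\sigma_{ij}(t)=t-1$ otherwise.

For $bK<k\le(b+1)K$, take $c^k_{ij}=\sqrt N$ if $i=r_b$, and $c^k_{ij}=1/\sqrt N$ if $j=r_b$. In all other cases take $c^k_{ij}=1$. Both sums in (9) are at most
$$\theta\, e^{2\nu t}\Big(e^{2\nu}-1+\frac{e^{2\nu K}-1}{\sqrt N}\Big).$$
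So Corollary 1 applies with $\nu=\mu/\big(4\theta(1+K/\sqrt N)\big)$, because $\nu K\le1/4$.

By (11), the rate on a permanently complete graph is at most $\mu/\theta$. Outages of length up to $\sqrt N$ therefore cost only a constant factor. If instead all links are silent between the multiples of $K$, then only every $K$-th round carries messages, and the rate is at most $\mu/(\theta K)$. When $r_b$ runs through all players, the two schedules have the same worst delay on every link. Bounds based on worst delays cannot distinguish them.

## 6. Conclusions

One convex program gives the exact minimax error of NE seeking in restricted strongly monotone games over any known sequence of digraphs. The same program governs convex costs and strongly monotone games, with the losses stated in Theorem 2. The lower bounds use high-dimensional actions, so they do not exclude faster methods in a fixed dimension.

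We leave open (1) whether those losses can be removed, (2) what is achievable when the graphs are not known in advance or messages are short, and (3) how to solve the program efficiently, since it has exponentially many cuts.

## Appendix A. Proof of Lemma 1

We drop the indices $i,j$.

(i) Write $c(t)=\sum_{s\le t}\gamma_s$ with $\gamma_s\ge0$. Adding the constraints of $B(q)$ with weights $\gamma_s$ gives $\sum_tc(\sigma(t))f_t^2\le\sum_tc(t)q_t^2$. Together with $2f_tp_t\le cf_t^2+p_t^2/c$, this proves "$\le$".

Conversely, add $\varepsilon>0$ to the right side of every constraint. Then $f=0$ is strictly feasible. By Lagrange duality, the maximum of $2\langle f,p\rangle$ equals the minimum over $\gamma\ge0$ of the expression in (4) plus $\varepsilon\sum_s\gamma_s$. This is at least the infimum in (4). As $\varepsilon\to0$, the maximum tends to $2\kappa$ by compactness.

(ii) Suppose $\|q-q'\|\le\varepsilon$ and $f\in B(q)$. Replace each $|f_t|$ by $(|f_t|-\varepsilon)_+$. Every subvector then loses at least $\varepsilon$ in norm or becomes zero, so the result lies in $B(q')$. Hence $B$ is continuous in the Hausdorff metric. It follows that $\kappa$ and $f(q)=\Pi_{B(q)}(z)$ are continuous.

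Let $s_1<\dots<s_m$ index the constraints that are tight at $f=f(q)$, and put $s_{m+1}=T+1$. Define
$$I_r=\{t:s_r\le\sigma(t)<s_{r+1}\},\qquad Q_r=\{t:s_r\le t<s_{r+1}\}.$$
Then $\|f_{I_r}\|=\|q_{Q_r}\|$. Coordinates outside all the $I_r$ occur only in slack constraints, so $f_t=z_t$ there.

Small moves of $f_{I_r}$ on its sphere stay feasible. Also $f_tz_t\ge0$ and $|f_t|\le|z_t|$, because $B(q)$ is closed under sign changes and under shrinking coordinates. Optimality therefore forces
$$f_{I_r}=\|q_{Q_r}\|\;z_{I_r}/\|z_{I_r}\|,$$
read as $0$ when $z_{I_r}=0$.

The sets $Q_r$ are disjoint, so each of these finitely many formulas for $f$ is $1$-Lipschitz in $q$. By continuity, a formula that holds at a point $q'$ sufficiently near $q$ also holds at $q$. Hence $\|f(q')-f(q)\|\le\|q'-q\|$ near every $q$. Following line segments gives the global bound. ∎

## Appendix B. Proof of Theorem 2, part 3

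*Step 1: a flow program.* Draw an arc $e$ from $(j,s)$ to $(i,t)$ whenever $L_{ij}>0$, $t\ge0$ and $s\ge\sigma_{ij}(t)$. The variables are $w\ge0$ and $g_e,a_e,b_e\ge0$, with $g_e^2\le L_{ij}^2a_eb_e$. Let $\mathrm{in}_i(t)$ and $\mathrm{out}_i(t)$ be the sums of $g_e$ into and out of layer $(i,t)$. Impose two conditions.

- **(F1)** For each dependency $(i,j)$, the $a_e$ of its arcs into $(i,t)$ sum to at most $w_i(t)$. The $b_e$ of its arcs out of $(j,s)$ sum to at most $w_j(s)$.
- **(F2)** $\sum_{s\ge t}\big(\mathrm{in}_i(s)-\mathrm{out}_i(s)-2\mu w_i(s)\big)\ge0$ for all $i$ and all $t\ge0$.

Let $E_f^2$ be the maximum of $\sum_iw_i(T)$ when the total weight is $1$.

These inequalities can all hold strictly. Take $w_i(t)=\rho^t$ with $\rho$ small, and choose one dependency $(i,j)$ for each $i$. On the arc from $(j,t-1)$ to $(i,t)$, put $a_e=\rho^t/2$, $b_e=\rho^{t-1}/2$ and $g_e=L_{ij}\rho^{t-1/2}/2$. Put zero on all other arcs. By mixing, $E_f^2$ is approached with $w>0$.

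*Step 2: $\operatorname{Err}(\mathcal G_s)\ge E_f$.* Take a feasible point with $w>0$ of total $1$, and the action sets of Section 4.1. Put $A=(\mathrm{in}+\mathrm{out})/2+\mu w$ and, with $\gamma=0$,
$$J_i=\sum_t\Big(\frac{A_i(t)}2\|\xi_i(t)\|^2-u_i(t)\sum_{e:(j,s)\to(i,t)}g_e\,(u_j(s)-\eta)_+\Big)+\Lambda H(u_i).$$
The family is concealing, because every arc into a hidden layer of $i$ starts at a layer hidden from $i$. Assumption 1 follows from (F1) and the Cauchy–Schwarz inequality.

Let $F^0$ be the pseudo-gradient without the convex term $\Lambda H$. Applying $2|ab|\le a^2+b^2$ on each arc shows that $F^0$, and hence $F$, is $\mu$-strongly monotone. Testing the NE $x^*$ against $x^h$ gives, with $u$ evaluated at $x^*$,
$$\mu\sum w(1-u)^2+\sum\Big(\frac{\mathrm{in}-\mathrm{out}}2-\mu w\Big)(1-u)+\Lambda R_\eta(u)\le\eta\sum\mathrm{in}.$$

When $R_0(u)=0$, the middle sum is nonnegative, by (F2) and summation by parts. Given $\rho>0$, choose $\Lambda$ large and then $\eta$ small. By compactness, the inequality then forces $\sum w(1-u)^2<\rho^2$, so $\|x^*-x^h\|^2\le2\rho^2$. Lemma 4 proves the claim.

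*Step 3: multipliers.* The function $\sum w-E_f^{-2}\sum_iw_i(T)$ is nonnegative under (F1) and (F2). By strict feasibility, these constraints have Lagrange multipliers. Call those of (F1) $\alpha_{ij}(t)$ and $\beta_{ij}(s)$. Let $2\phi_i(t)$ be the partial sums of those of (F2), so that $\phi_i$ is nondecreasing and $\phi_i(-1)=0$. Nonnegativity of the Lagrangian gives
$$\sum_j\alpha_{ij}(t)+\sum_l\beta_{li}(t)+E_f^{-2}\mathbf 1[t=T]\le m_i(t):=1+4\mu\phi_i(t),\tag{12}$$
$$L_{ij}^2\big(\phi_i(t)-\phi_j(s)\big)_+^2\le\alpha_{ij}(t)\,\beta_{ij}(s)\quad\text{on every arc}.\tag{13}$$

In particular, $m_i(T)\ge E_f^{-2}$. Now raise every multiplier in (12) that is below $m_i(t)/\Delta$ to that value. Each then lies in $[m_i(t)/\Delta,\,m_i(t)]$, their sum is at most $2m_i(t)$, and (13) still holds.

*Step 4: from multipliers to cuts.* Fix a dependency $(i,j)$, drop its indices, and put $G=L+4\mu$. On an arc with $r=\phi_i(t)-\phi_j(s)>0$, we have $m_i(t)=m_j(s)+4\mu r$ and $L^2r^2\le m_i(t)m_j(s)$. Therefore
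$$r\le G\,m_j(s)/L^2,\qquad r\le2m_i(t)/G.\tag{14}$$

For $\tau>0$, take the cut with $t\ge k_i$ exactly when $\phi_i(t)>\tau$. If $k_i=T+1$, the dependency contributes zero to (3). Otherwise use in (4) the nondecreasing sequence with
$$L\,c(s)=\min\Big\{\frac{\Delta L^2}G,\ \min_{s\le s'<k_j}\frac{\beta(s')}{\tau-\phi_j(s')}\Big\}\qquad\text{for }\sigma(k_i)\le s<k_j,$$
with $c(s)=\infty$ for $s\ge k_j$, and with $c(s)=0$ for the remaining $s$.

We integrate the resulting bound on $2L\kappa$ over $\tau$. Let $\chi=1+2\ln\Delta$, and note that
$$\int_0^R\min\{C,a/r\}\,dr=a\big(1+\ln(CR/a)\big)\qquad\text{for }CR\ge a.$$

- The coefficient of $w_j(s)$ is at most $\min\{\Delta L^2/G,\ \beta(s)/(\tau-\phi_j(s))\}$. By (14), it is nonzero only when $0\le\tau-\phi_j(s)\le Gm_j(s)/L^2$. Its integral is at most $\chi\beta(s)$.
- The coefficient of $w_i(t)$ is $L/c(\sigma(t))$ for $t\ge k_i$. By (14), it is nonzero only when $0<\phi_i(t)-\tau\le2m_i(t)/G$. By (13) and (14), both $G/\Delta$ and every $L^2(\tau-\phi_j(s'))/\beta(s')$ are at most $\min\{\Delta G,\ 2\alpha(t)/(\phi_i(t)-\tau)\}$. Its integral is at most $2\chi\alpha(t)$.

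Now let $w$ be optimal in Definition 2 for the modulus $16\chi\mu$. Doubling (3) and integrating over $\tau$ gives
$$32\chi\mu\sum w\phi\le4\chi\sum wm=4\chi\Big(1+4\mu\sum w\phi\Big).$$
Hence $\sum wm\le2$. Since $m_i(T)\ge E_f^{-2}$, we obtain $E(16\chi\mu)^2\le2E_f^2$. Together with Step 2, this proves part 3. ∎
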